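# SHARP LOWER BOUNDS FOR THE DISPERSION OF MEANS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

> Let $\mu(P)$ be the mean of a Dirichlet process on $R^d$ with total mass $M$ and an integrable base distribution $Q$. We study the largest factor $c_d(M)$ such that every such $Q$, contracted about its mean by this factor, lies below the distribution of $\mu(P)$ in the convex order. We find $c_1(M)$ for every $M$; in particular $c_1(1)=1-1/e$. As $d\to\infty$, $c_d(M)$ decreases to the expected largest weight $\lambda(M)$ of the process, which for $M=1$ is the Golomb–Dickman constant. For $M$ bounded away from zero, $c_d(M)-\lambda(M)$ is of exact order $1/(M+d)$, and the univariate constant remains exactly valid up to a dimension of order $M$ and no further.

*Key words and phrases.* Dirichlet process, mean, convex order, Poisson–Dirichlet distribution.

## 1. Introduction and summary

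Throughout, $P$ is a Dirichlet process (Ferguson, 1973) on $R^d$ with parameter $MQ$, where $M>0$ and $Q$ is a probability measure. We write $\mu(P)=\int x\,dP$, and $V$ is a random vector with distribution $Q$.

Yamato (1984) proves that $\mu(P)$ reproduces a Cauchy $Q$, but never a nondegenerate $Q$ having a mean $\xi$. The latter result rests on the inequality $E|\mu(P)-\xi|<E|V-\xi|$. Write $X\prec Y$ if $E\varphi(X)\le E\varphi(Y)$ for every convex $\varphi:R^d\to R$. Letac and Piccioni (2018) show that $\mu(P)\prec V$ and that $\mu(P)$ decreases in this order as $M$ increases. Pitman (2018) treats means with general random weights.

These results say that the mean is less dispersed than $Q$. We ask how much less dispersed it can be. Let $c_d(M)$ be the largest $c\in[0,1]$ such that

$$\xi+c(V-\xi)\prec\mu(P)\tag{1}$$

for every $Q$ on $R^d$ with a finite first moment. By Strassen (1965), (1) says that $\mu(P)$ can be coupled with a vector $W$ of distribution $Q$ so that $E[\mu(P)\mid W]=\xi+c(W-\xi)$. If $W$ is an observation from $P$, Ferguson's formula for the posterior mean gives $c=1/(M+1)$. We know of no better bound in the literature on Dirichlet means. Yamato's normal approximation suggests a factor near $(M+1)^{-1/2}$. The true factor is asymptotic to $(\log M)/M$ as $M\to\infty$, and its exact value depends on the dimension.

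Section 2 contains estimates for the weights of the process.

In Section 3 we prove that for every $M>0$

$$c_1(M)=(1-\tau)^M,\qquad\text{where}\quad \int_\tau^1 Mx^{-1}(1-x)^{M-1}dx=1 .$$

We also give the best converse of Yamato's inequality itself.

Section 4 treats the multivariate case. Let $\lambda(M)$ be the expected largest weight. For $M\ge M_0>0$ and all $d\geq 1$ we prove

$$\frac{b}{M+d}\le c_d(M)-\lambda(M)\le\frac{C}{M+d},$$

together with $c_d(M)=c_1(M)$ for $d\le bM$ and $c_d(M)<c_1(M)$ for $d\ge CM$. The positive constants $b$ and $C$ depend only on $M_0$. For $M=1$ the factor decreases from $1-1/e=0.6321\ldots$ on the line towards the Golomb–Dickman constant $0.6243\ldots$ (see Shepp and Lloyd, 1966), which it does not reach in any finite dimension. We do not optimize $b$ and $C$, and we do not find the exact value of $c_d(M)$ for $d>\max(1,bM)$.

Related computations for finite Dirichlet vectors occur in the theory of quantum steering. Wiseman, Jones and Doherty (2007) use selection of the largest coordinate. The quantity $\gamma(p)$ of Section 3 appears, for integers $M$ and $Mp$, in Nguyen and Gühne (2020), who conjecture that it is smallest at $Mp=1$. The selection rule of Section 4 is in the spirit of the contention resolution of Feige and Vondrák (2010), and Lemma 5 uses the trace identity for leverages familiar from linear regression.

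## 2. Preliminaries

It is enough to test (1) on Lipschitz convex functions of class $C^1$, by monotone approximation and smoothing. For such $\varphi$, the function $E\varphi(\xi+c(V-\xi))$ is continuous and convex in $c$, with its minimum at $c=0$. Hence the admissible factors form an interval $[0,c_d(M)]$. Embedding $R^d$ in $R^{d+1}$ gives $c_{d+1}(M)\le c_d(M)$.

Let $J_1>J_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $Mx^{-1}e^{-x}$. Their sum $S$ has the gamma distribution with shape $M$ and is independent of the weights $P_j=J_j/S$. With $V_1,V_2,\ldots$ independent copies of $V$, independent of the $J_j$, Ferguson's construction is $P=\sum P_j\delta_{V_j}$. Thus $\mu(P)=\sum P_jV_j$.

We use the following standard fact. The ordered $k$-tuples of distinct weights have intensity

$$\frac{M^k(1-x_1-\cdots-x_k)^{M-1}}{x_1\cdots x_k},\qquad x_i>0,\quad \sum x_i<1,\tag{2}$$

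and, under the corresponding Palm distribution, the remaining weights form a copy of $(P_j)$ multiplied by $1-\sum x_i$. This is a restatement of the stick-breaking description of the size-biased order; see Watterson (1976) and Section 2.6 of Pitman (2018).

Let $N(x)$ be the number of weights exceeding $x$, and let

$$\Lambda(x)=EN(x)=\int_x^1My^{-1}(1-y)^{M-1}dy,\qquad \ell(t)=\int_t^\infty x^{-1}e^{-x}dx .$$

Then $\Pr\{J_1\le t\}=e^{-M\ell(t)}$. Define $\tau$, $\kappa$ and $\lambda$ by

$$\Lambda(\tau)=1,\qquad \kappa=(1-\tau)^M,\qquad \lambda=EP_1=\int_0^\infty e^{-t-M\ell(t)}dt .$$

Put $N=N(\tau)$, $\pi_k=\Pr\{N=k\}$ and $T_k=P_1+\cdots+P_k$. The variable $N$ is bounded and $EN=1$. From this and (2),

$$\pi_0=\sum_{k\ge2}(k-1)\pi_k,\qquad ET_N=\kappa.\tag{3}$$

The Poisson representation shows that $\Pr\{P_1<x\}>0$ for every $x>0$. Hence $\pi_0>0$, so $\Pr\{N\ge2\}>0$ and $\tau<1/2$.

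Hereafter $n=\lceil M\rceil$, and $M_0>0$ is fixed. Unless called absolute, $b$ and $C$ denote positive constants depending only on $M_0$. They may change from line to line.

**LEMMA 1.** *There is an $\varepsilon\in(0,1]$, depending only on $M_0$, such that for $M\ge M_0$ and $h=\varepsilon/n$,*

$$\tau>4h,\qquad 1-2\tau-2h\ge b,\qquad E[T_n;\,P_1<\tau-4h]\ge b,$$

*and the intensity* (2) *with $k=2$ is at least $bn^2$ on $\mathcal R=\{(x,y):\tau-4h<y<x<\tau+h\}$.*

**PROOF.** First let $M\to\infty$, and put $l=\log M-\log\log M$. For fixed $s$, both $\Lambda((l+s)/M)$ and $M\ell(l+s)$ tend to $e^{-s}$. Thus $M\tau=l+o(1)$. Since $S/M=1+O_p(M^{-1/2})$, we also get $\Pr\{P_1<\tau-4/M\}\to\exp(-e^4)$.

The number and the sum of the $J_j$ exceeding $1$, divided by $M$, tend in probability to $\ell(1)<1$ and $e^{-1}$. Therefore $\Pr\{T_n>1/3\}\to1$. If $Mx$ and $My$ are $l+O(1)$, then $(1-x-y)^{M-1}$ and $xy$ are both of exact order $(\log M/M)^2$. As $h\le1/M$, the assertions hold for all $M$ above some $M_1$, uniformly in $\varepsilon\le1$.

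On $[M_0,M_1]$, continuity gives $\tau_0\le\tau\le\frac12-\tau_0$ for some $\tau_0>0$. Take $\varepsilon=\tau_0/8$. The third assertion holds because $E[P_1;P_1<\tau_0/2]$ is positive and continuous in $M$. The others are immediate. ∎

Let $(P_j')$ be an independent copy of $(P_j)$, and let $\mathcal A=\{P_1'<\tau-4h\}$. On $\mathcal A$, for $(x,y)\in\mathcal R$, the sequence $x,\,y,\,(1-x-y)P_1',\ldots$ is decreasing. Hence for $M\ge M_0$ and every measurable $\Phi\ge0$,

$$E\Phi(P_1,P_2,P_3,\ldots)\ge bn^2\iint_{\mathcal R}E\big[\Phi(x,y,(1-x-y)P_1',\ldots);\,\mathcal A\big]\,dx\,dy.\tag{4}$$

In particular $\pi_0\ge b$ and $\pi_2\ge b$.

For $k\ge2$ with $\pi_k>0$, put $\delta_k=E[T_k\mid N=k]-E[T_k\mid N=0]$, which lies in $[0,1]$. Put $\delta_k=0$ if $\pi_k=0$, and let

$$\Delta=\sum_{k\ge2}(k-1)\pi_k\delta_k .$$

**LEMMA 2.** *For every $M>0$ we have $0\le\kappa-\lambda\le10/n$. For $M\ge M_0$ we have $\kappa-\lambda\ge b/n$ and $\Delta\le C/n$.*

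**PROOF.** By (3), $\kappa=\tau+E\sum_j(P_j-\tau)_+$. Therefore

$$\kappa-\lambda=E\sum_{j\ge2}(P_j-\tau)_++E(\tau-P_1)_+ .\tag{5}$$

The last term is at least $4h\Pr(\mathcal A)\geq b/n$ when $M\ge M_0$. The upper bounds are trivial for $M<1$, because $\Delta\le\pi_0\le1$. Assume $M\ge1$.

Since $\Lambda(x)\le x^{-1}(1-x)^M$, we have $-\Lambda'\ge M\Lambda$. Thus $\Lambda(\tau+s)\le e^{-Ms}$ and $\Lambda(\tau-s)\ge e^{Ms}$ for positive $s$ in the relevant ranges. The first inequality gives $E\sum_j(P_j-\tau)_+\le1/M$.

For $M\ge1$, the intensity (2) is at most the product of the one-point intensities. So the $k$th factorial moment of $N(x)$ is at most $\Lambda(x)^k$, and $\operatorname{Var}N(x)\le\Lambda(x)$. It follows that

$$\Pr\{P_k\le x\}=\Pr\{N(x)<k\}\le 4k/\Lambda(x),$$

by Chebyshev's inequality if $\Lambda(x)\ge2k$ and trivially otherwise. Integration gives $E(\tau-P_k)_+\le4k/M$. Now (5) yields $\kappa-\lambda\le5/M\le 10/n$.

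Finally,

$$\delta_k=E\Big[\sum_j(P_j-\tau)_+\Bigm| N=k\Big]+E\Big[\sum_{j\le k}(\tau-P_j)\Bigm| N=0\Big].$$

The same comparison of intensities gives

$$\Delta\le E\sum_{i\ne j}1\{P_i>\tau\}(P_j-\tau)_++\frac{4E[N^2(N-1)]}{M\pi_0}\le\frac1M+\frac{12}{M\pi_0}.\qquad∎$$

These proofs also show that $\kappa$ and $\lambda$ both equal $(\log M-\log\log M+O(1))/M$ as $M\to\infty$.

## 3. Univariate case

Let $0<p<1$ and $q=1-p$, and let $Y$ have the beta distribution with parameters $Mp$ and $Mq$. With $x^{(j)}=x(x+1)\cdots(x+j-1)$, put

$$w_p(s)=\frac{\Gamma(M+1)\,s^{Mp}(1-s)^{Mq}}{\Gamma(Mp+1)\Gamma(Mq+1)},\qquad F(x,s)=\sum_{j\ge0}\frac{M^{(j)}s^j}{(x+1)^{(j)}} .$$

Differentiation in $s$ verifies

$$E[Y-p;\,Y>s]=pq\,w_p(s).\tag{6}$$

The series for the incomplete beta function (Olver and others, 2010, formula 8.17.8) reads

$$\Pr\{Y\le s\}=q\,w_p(s)F(Mp,s),\qquad \Pr\{Y>s\}=p\,w_p(s)F(Mq,1-s).$$

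Define $t(p)$ by $\Pr\{Y>t(p)\}=p$, and put $\gamma(p)=w_p(t(p))$. Then

$$F(Mp,t(p))=F(Mq,1-t(p))=1/\gamma(p).\tag{7}$$

**LEMMA 3.** *We have $\gamma(p)\ge\kappa$ for all $p$, and $\gamma(p)\to\kappa$ as $p\to0$.*

**PROOF.** As $p\to0$, $p^{-1}\Pr\{Y>s\}\to\Lambda(s)$ for each $s\in(0,1)$. Hence $t(p)\to\tau$ and $\gamma(p)\to(1-\tau)^M$. It remains to show that $\gamma(p')\ge\gamma(p)$ whenever $p<p'<1-p$.

Put $l=1/\gamma(p)$. On $x>0$, $0<s<1$, consider

$$(x+1)(F(x,s)-l)=(x+1)(1-l)+Ms+\sum_{j\ge2}\frac{M^{(j)}s^j}{(x+2)\cdots(x+j)} .$$

The function $s^j/y^{j-1}$ is jointly convex and decreases in $y$, and the geometric mean of $x+2,\ldots,x+j$ is concave in $x$. So every term is jointly convex in $(x,s)$, and the set $\{F\le l\}$ is convex.

By (7) this set contains $(Mp,t(p))$ and $(Mq,1-t(p))$. The segment joining them is symmetric about $(M/2,1/2)$, so it contains $(Mp',s)$ and $(M(1-p'),1-s)$ for some $s$. Either $t(p')\le s$ or $1-t(p')\le1-s$. Since $F$ increases in its second argument, (7) gives $1/\gamma(p')\le l$ in both cases. ∎

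**PROPOSITION 1.** *For every $M>0$, $c_1(M)=\kappa$.*

**PROOF.** Assume $\xi=0$. Let $A$ be a half-line $(v,\infty)$ with $p=Q(A)\in(0,1)$. Put $m=E[V;V\in A]\ge0$ and $Y=P(A)$, which has the beta distribution above. Conditioning first on the weights and the indicators $1_A(V_j)$, we find

$$E[\mu(P)\mid Y]=\frac{m(Y-p)}{pq}.\tag{8}$$

The means being equal, (1) holds with $c=\kappa$ if $E(\mu(P)-x)_+\ge E(\kappa V-x)_+$ for all real $x$. Take $A=(x/\kappa,\infty)$. If $Q(A)$ is $0$ or $1$, the inequality is immediate. Otherwise (6), (8) and Lemma 3 give

$$E(\mu(P)-x)_+\ge E[\mu(P)-x;\,Y>t(p)]=m\gamma(p)-xp\ge m\kappa-xp=E(\kappa V-x)_+ .$$

Conversely, let $Q=p\delta_1+q\delta_0$, so that $\mu(P)=Y$. Applying (1) to $(x-t(p))_+$ gives

$$p(p+cq-t(p))\le pq\gamma(p)+p(p-t(p)).$$

Thus $c\le\gamma(p)$, and we let $p\to0$. ∎

For the particular convex function used by Yamato, the extremal distribution is symmetric.

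**PROPOSITION 2.** *If $Q$ is a distribution on the line with mean $\xi$, then*

$$\frac{\Gamma(M+1)}{2^M\Gamma(M/2+1)^2}\,E|V-\xi|\le E|\mu(P)-\xi|\le E|V-\xi| ,$$

*and neither constant can be improved.*

**PROOF.** The right inequality is Yamato's. Let $Q$ be nondegenerate with $\xi=0$, and take $A=(0,\infty)$. Then $E|V|=2m$, while (6) and (8) give $E|\mu(P)|\ge2m\,w_p(p)$, with equality for two-point $Q$.

The function $x\log x-\log\Gamma(x+1)$ is convex, because $1/x>\sum_{j\ge1}(x+j)^{-2}$. Hence $\log w_p(p)$ is convex and symmetric about $p=1/2$, where it is smallest. This gives the left constant. Finally, $w_p(p)\to1$ as $p\to0$. ∎

**REMARK.** For a centered nondegenerate normal $Q$, $\mu(P)$ is distributed as $(\sum P_j^2)^{1/2}V$ with independent factors. Jensen's inequality and the test function $|x|$ show that the best factor for this $Q$ is $E(\sum P_j^2)^{1/2}$. By formulas (2) and (3) of Yamato (1984), it is asymptotic to $M^{-1/2}$, which is much larger than $c_1(M)$.

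## 4. Multivariate case

The reduction to two-point distributions is not available when $d\ge2$. Taking $W=V_1$ gives the factor $\lambda$ in every dimension. We would obtain $\kappa$ if we could always select the atom whose weight exceeds $\tau$, but there may be several such atoms or none. We shall resolve these conflicts by a priority order on $R^d$, and show that the resulting loss is covered by the fluctuations of the other atoms when $d$ is small compared with $M$.

Let $g(y)=y^2/(1+|y|)$ and $f(t)=\sqrt{1+t}-1$. The function $g$ is even and convex, and $f$ is increasing and concave with $f(0)=0$. For real $y$ and $0\le s\le1$ we have the elementary inequalities

$$f(y^2)\le g(y)\le |y|\le1+g(y),\qquad g(sy)\ge s^2g(y),\qquad \int_0^1(y-t)_+\,dt\ge\tfrac12g(y_+).\tag{9}$$

**LEMMA 4.** *If $\zeta_1,\ldots,\zeta_n$ are independent, identically distributed, symmetric and integrable, then*

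$$Eg(\zeta_1+\cdots+\zeta_n)\ge\tfrac13f(nEg(\zeta_1)).$$

**PROOF.** Put $\sigma=\sum\zeta_j^2$, $\sigma'=\sigma-\zeta_1^2$ and $m=Ef(\sigma)$. We have $f(\sigma)=\sigma/(1+\sqrt{1+\sigma})$ and

$$1+\sqrt{1+\sigma}\le2+|\zeta_1|+f(\sigma')\le(1+|\zeta_1|)(2+f(\sigma')).$$

Exchangeability, independence and Jensen's inequality give $m\ge nEg(\zeta_1)/(2+m)$, that is, $m\ge f(nEg(\zeta_1))$.

Given the $|\zeta_j|$, Khintchine's inequality bounds the expectation of $|\sum\zeta_j|$ below by $\sqrt{\sigma/3}$. So by Jensen's inequality and (9), $Eg(\sum\zeta_j)\ge Eg(\sqrt{\sigma/3})\ge m/3$. ∎

For an integrable $V$ in $R^d$, put $G(\theta)=Eg(\langle\theta,V\rangle)$. The next lemma supplies the priority order.

**LEMMA 5.** *There is a variable $U$, uniform on $(0,1)$ and defined jointly with $V$, such that almost surely, for all $\theta\in R^d$ simultaneously,*

$$4d\,G(\theta)<U\quad\text{implies}\quad|\langle\theta,V\rangle|\le1 .$$

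**PROOF.** Let $\rho(v)=\inf\{G(\theta):|\langle\theta,v\rangle|>1\}$, with $\rho(0)=\infty$. This function is upper semicontinuous, hence measurable.

Fix $s>0$, put $m=\lfloor1/s\rfloor$, and take independent copies $V_0,\ldots,V_m$ of $V$. With $0/0=0$, the number

$$\Pi_i=\sup_\theta\frac{\langle\theta,V_i\rangle^2}{\sum_{j=0}^m\langle\theta,V_j\rangle^2}$$

is the $i$th diagonal entry of the orthogonal projection of $R^{m+1}$ onto $\{(\langle\theta,V_j\rangle)_j:\theta\in R^d\}$. The trace is at most $d$, so $E\Pi_0\le d/(m+1)\le ds$.

Condition on a value of $V_0$ with $\rho(V_0)<s$, and choose $\theta$ with $|\langle\theta,V_0\rangle|>1$ and $G(\theta)<s$. With $\sigma=\sum_{j=1}^m\langle\theta,V_j\rangle^2$,

$$\Pi_0\ge(1+\sigma)^{-1}=(1+f(\sigma))^{-2}.$$

Subadditivity of $f$ and (9) give $Ef(\sigma)\le mG(\theta)\le1$. By Jensen's inequality the conditional expectation of $\Pi_0$ is at least $1/4$. Consequently $\Pr\{\rho(V)<s\}\le4ds$ for all $s>0$.

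Let $U$ be the randomized probability integral transform of $\rho(V)$. It is uniform and satisfies $U\le4d\rho(V)$, which proves the lemma. ∎

**PROPOSITION 3.** *For $M\ge M_0$ and $d\ge1$,*

$$c_d(M)\ge\lambda+(\kappa-\lambda)\min\{1,bn/d\}.$$

**PROOF.** Assume $\xi=0$ and write $X=\mu(P)$. Let $c\in[0,1]$, and let $\varphi$ be convex, Lipschitz and of class $C^1$. No constant below depends on $c$, $\varphi$, $Q$ or $d$. Put

$$a(v)=\nabla\varphi(cv),\qquad K=E\langle a(V),V\rangle,$$

$$D(x,v)=\varphi(x)-\varphi(cv)-\langle a(v),x-cv\rangle\ge0 .$$

For any $W$ with distribution $Q$, defined jointly with $X$,

$$E\varphi(X)-E\varphi(cV)=E\langle a(W),X\rangle-cK+ED(X,W).\tag{10}$$

Let $(V_j,U_j)$ be independent copies of the pair in Lemma 5, independent of the weights. For $0<u<1$ define

$$r(\theta,u)=\inf\{r>0:G(\theta/r)\le u/(8d)\}.$$

If $r=r(\theta,u)$ is positive, then $G(\theta/r)=u/(8d)$. If it is zero, then $\langle\theta,V\rangle=0$ almost surely. By Lemma 5, almost surely for all $\theta$ and $u$,

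$$|\langle\theta,V_j\rangle|\le r(\theta,u)\quad\text{whenever }U_j>u/2.\tag{11}$$

We shall compare both the loss and the gain with

$$H=E\big[U_1\,r(\Theta,U_1);\,U_2>\tfrac12\big],\qquad\text{where }\Theta=a(V_1)-a(V_2).$$

This is finite, since $a$ is bounded and $u\,r(\theta,u)\le8d|\theta|E|V|$.

*Step 1: two choices of $W$.* The first choice is $W=V_1$, for which

$$E\langle a(V_1),X\rangle=\lambda K.\tag{12}$$

The second is $W=V_I$, with $I$ defined as follows. Let $i(k)$ be the index of the smallest of $U_1,\ldots,U_k$. If $N=k\ge1$, put $I=i(k)$. If $N=0$, independently draw $k\ge2$ with probability $(k-1)\pi_k/\pi_0$, which is possible by (3), and take $I$ uniform on $\{1,\ldots,k\}\setminus\{i(k)\}$.

For bounded measurable $\psi$,

$$E\psi(V_I)=\sum_{k\ge1}\pi_k\,E\Big[\psi(V_{i(k)})+\sum_{j\le k,\ j\ne i(k)}\psi(V_j)\Big]=\sum_{k\geq1} k\pi_k\,E\psi(V)=E\psi(V).$$

So $V_I$ has distribution $Q$.

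Let $\bar V_k=(V_1+\cdots+V_k)/k$ and

$$L_k=E\sum_{j\le k,\ j\ne i(k)}\langle a(V_j),\bar V_k\rangle .$$

The sum over all $j\le k$ has expectation $K$, so $E\langle a(V_{i(k)}),\bar V_k\rangle=K-L_k$.

Given the weights and the value of $k$ used by the rule, the atoms with index above $k$ contribute nothing to $E\langle a(V_I),X\rangle$. By exchangeability, $\sum_{j\le k}P_jV_j$ may be replaced there by $T_k\bar V_k$. Using (3) and $L_1=0$, we obtain

$$\begin{aligned}E\langle a(V_I),X\rangle&=\sum_{k\ge1}\pi_k\big\{E[T_k\mid N=k](K-L_k)+E[T_k\mid N=0]L_k\big\}\\&=\kappa K-\sum_{k\ge2}\pi_k\delta_kL_k .\end{aligned}\tag{13}$$

*Step 2: the loss.* Subtracting a constant vector $a_0$ from $a$ does not change $L_k$, because $E\bar V_k=0$. Hence

$$L_k=E\big[\langle a(V_1)-a_0,\,V_1+\cdots+V_k\rangle;\ i(k)\ne1\big].$$

Condition on $(V_1,U_1)$, and write $u=U_1$, $\theta=a(V_1)-a_0$ and $r=r(\theta,u)$. By (11), the term containing $V_1$ contributes

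$$(1-(1-u)^{k-1})\langle\theta,V_1\rangle\le(k-1)ur .$$

Since $EV=0$, each of the other $k-1$ terms contributes

$$-(1-u)^{k-2}E[\langle\theta,V\rangle;U>u]=(1-u)^{k-2}E[\langle\theta,V\rangle;U\le u].$$

This vanishes if $r=0$. Otherwise, by (9), it is at most $r(u+G(\theta/r))\le2ur$. Thus

$$L_k\le3(k-1)\,E[U_1r(a(V_1)-a_0,U_1)].$$

Averaging $a_0$ over the conditional distribution of $a(V)$ given $U>1/2$ yields $L_k\le6(k-1)H$. By (13) and Lemma 2,

$$E\langle a(V_I),X\rangle\ge\kappa K-6\Delta H\ge\kappa K-C_1H/n,\tag{14}$$

where $C_1$ depends only on $M_0$.

*Step 3: pairing two configurations.* Take further independent samples $(V_j')$ and $(V_j'')$ from $Q$, and independent weights $(P'_j)$ as in (4). Put

$$X'=\sum_j P_j'V_j',\qquad X''=\sum_j P_j'V_j'',\qquad Z=\sum_{j\le n}(V_j''-V_j'),$$

$$\Psi=\int_0^1\big(\langle\Theta,Z\rangle-s|\langle\Theta,V_1-V_2\rangle|\big)_+\,ds .$$

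We claim that, for both choices of $W$,

$$ED(X,W)\ge (b/n)\,E\Psi.\tag{15}$$

For $s,t\in(0,1)$ let $z=\tau-(2+t)h$. Let $z'=z$ when $W=V_1$, and $z'=\tau$ when $W=V_I$. Define

$$\begin{aligned}X_1&=(z'+sh)V_1+(z-sh)V_2+(1-z-z')X',\\X_2&=(z'-sh)V_1+(z+sh)V_2+(1-z-z')X''.\end{aligned}$$

For $W=V_1$, apply (4) with $(x,y)=(z+sh,z-sh)\in\mathcal R$. This produces the term $D(X_1,V_1)$. The term $D(X_2,V_2)$ has the same expectation on $\mathcal A$, by symmetry.

For $W=V_I$, apply (4) on two disjoint parts of $\mathcal R$. At $(x,y)=(\tau+sh,z-sh)$ we have $N=1$, so $I=1$. At $(x,y)=(\tau-sh,z+sh)$ we have $N=0$. There the rule draws $k=2$ with probability $\pi_2/\pi_0\ge b$, and then $I=2$ if $U_1<U_2$.

All the Jacobians are at least $h^2=\varepsilon^2/n^2$. Since $D\ge0$, in both cases

$$ED(X,W)\ge b\int_0^1\!\!\int_0^1E\big[D(X_1,V_1)+D(X_2,V_2);\ \mathcal A,\ U_1<U_2\big]\,ds\,dt .\tag{16}$$

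From the definition of $D$,

$$D(X_1,V_1)+D(X_2,V_2)-D(X_1,V_2)-D(X_2,V_1)=\langle\Theta,X_2-X_1\rangle .$$

So the sum inside (16) is at least $\langle\Theta,X_2-X_1\rangle_+$, where

$$X_2-X_1=(1-z-z')(X''-X')-2sh(V_1-V_2).$$

By exchangeability, $E[(X''-X')1_{\mathcal A}\mid Z]=E[T_n;P_1<\tau-4h]\,Z/n$. Apply Jensen's inequality given $Z$ and the first two pairs $(V_j,U_j)$. By Lemma 1 and $h\le1/n$, the conditional expectation of $\langle\Theta,X_2-X_1\rangle_+1_{\mathcal A}$ is at least

$$n^{-1}\big(b'\langle\Theta,Z\rangle-2s|\langle\Theta,V_1-V_2\rangle|\big)_+ ,$$

with $b'\in(0,1]$ depending only on $M_0$. The integral of this over $0<s<b'/2$ equals $b'^2\Psi/(2n)$.

Finally, $\Psi$ is unchanged when the indices $1,2$ are exchanged and $Z$ is replaced by $-Z$. Hence $E[\Psi;U_1<U_2]=\frac12E\Psi$, and (15) follows.

*Step 4: the gain.* Condition on the first two pairs, and suppose that $U_2>1/2$ and $r=r(\Theta,U_1)>0$. By (11), $|\langle\Theta,V_1-V_2\rangle|\le2r$. By (9) and the symmetry of $Z$, the conditional expectation of $\Psi$ is at least

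$$\frac r2\,Eg\Big(\frac{\langle\Theta,Z\rangle}{2r}\Big)\ge\frac r8\,Eg\Big(\frac{\langle\Theta,Z\rangle}{r}\Big).$$

Apply Lemma 4 to $\zeta_j=\langle\Theta,V_j''-V_j'\rangle/r$. Jensen's inequality gives $Eg(\zeta_1)\ge G(\Theta/r)=U_1/(8d)$. So the last display is at least

$$\frac r{24}\,f\Big(\frac{nU_1}{8d}\Big)\ge\frac{rU_1}{24}\,f\Big(\frac n{8d}\Big),$$

by the concavity of $f$. Together with (15), this gives for both choices of $W$

$$ED(X,W)\ge b_1f\Big(\frac n{8d}\Big)\frac Hn,\tag{17}$$

where $b_1>0$ depends only on $M_0$.

*Step 5: conclusion.* Choose

$$\eta=\min\Big\{1,\ \frac{b_1}{C_1}f\Big(\frac n{8d}\Big)\Big\},\qquad c=(1-\eta)\lambda+\eta\kappa .$$

Add the identities (10) for $W=V_1$ and $W=V_I$ with coefficients $1-\eta$ and $\eta$, and use (12), (14) and (17). The terms in $K$ cancel, leaving

$$E\varphi(X)-E\varphi(cV)\ge\Big\{b_1f\Big(\frac n{8d}\Big)-\eta C_1\Big\}\frac Hn\ge0 .$$

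Thus $c_d(M)\ge c$. Since $f(t)\ge\frac13\min(t,\sqrt t)$, we have $\eta\ge\min\{1,bn/d\}$. ∎

The following example shows that Proposition 3 has the right order.

**PROPOSITION 4.** *There is an absolute constant $C$ such that $c_d(M)\le\lambda+C/(M+d)$ for all $M>0$ and $d\ge1$.*

**PROOF.** Let $k\ge\max(M,11)$ be a prime. In the plane over the field with $k$ elements, take the $10k$ lines with slopes $0,1,\ldots,9$. For each point $u$, let $v_u\in R^{10k}$ be the indicator vector of the ten lines through $u$. Two distinct points share at most one line.

Let $Q$ be uniform on the $k^2$ vectors $v_u$, and let $\varphi(x)=\frac1{10}\max_u\langle v_u,x\rangle$. For $0\le c\le1$ we have $\varphi(\xi+c(v_u-\xi))\ge c$. Therefore $c_{10k}(M)\le E\varphi(\mu(P))$.

Let $A_u$ be the sum of the $J_j$ with $V_j=v_u$. Let $B_u$ be the sum of $A_{u'}$ over the $10(k-1)$ other points $u'$ on the chosen lines through $u$. Then

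$$S\varphi(\mu(P))=\max_uZ_u,\qquad\text{where } Z_u=A_u+B_u/10 .$$

Fix one point and drop the subscript. Since $S$ is independent of $\mu(P)$ and of $P_1$, with $ES=M$,

$$M(c_{10k}(M)-\lambda)\le k^2E(Z-J_1)_+=k^2\int_0^\infty e^{-M\ell(t)}\,{\Pr}_t\{Z>t\}\,dt,\tag{18}$$

where $\Pr_t$ is probability given $J_1\le t$.

Put $\omega=M/k\le1$. Under $\Pr_t$, the variables $A$ and $B$ are the sums of independent Poisson processes on $(0,t)$ with intensities $\alpha x^{-1}e^{-x}$ and $\beta x^{-1}e^{-x}$, where $\alpha=\omega/k$ and $\beta\le10\omega$. If $Z>t$, then $A>t/2$ or $B>5t$.

For the first possibility, the Mecke formula gives

$${\Pr}_t\{A>t/2,\ Z>t\}\le\frac2tE_t[A;Z>t]=\frac{2\alpha}t\int_0^te^{-x}{\Pr}_t\{Z>t-x\}\,dx\le\frac{2\alpha e^{-t}}t(E_te^Z-1).$$

Since $(1-e^{-x})/x\le2/(1+x)$ and $2\alpha\le1$, we have $E_te^A\le(1+t)^{2\alpha}\le1+2\alpha t$. Also $E_te^{B/10}\le(10/9)^{10\omega}\le1+2\omega$. Hence $E_te^Z-1\le\omega(2+6t/k)$.

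Now $k^2\alpha=M$, and $Mt^{-1}e^{-t-M\ell(t)}$ is the density of $J_1$. As $EJ_1\le M\le k$, the contribution to (18) is at most

$$2\omega(2+6EJ_1/k)\le16\omega .$$

For the second possibility, let $s=\frac12+t^{-1}\log(1/\omega)$. Then

$$\log E_te^{sB}\le\beta\Big\{\int_0^t\frac{\omega^{-x/t}-1}{x}\,dx+\int_0^\infty\frac{e^{-x/2}-e^{-x}}x\,dx\Big\}\le\beta(\omega^{-1}-1+\log2)\le10 .$$

So $\Pr_t\{B>5t\}\le e^{10}\omega^5e^{-5t/2}$. We have $k^2\omega^5\le M^2\omega$, and $\ell(t)\ge e^{-t}/(1+t)$ gives

$$M^2e^{-M\ell(t)}\le\ell(t)^{-2}\le(1+t)^2e^{2t}.$$

The contribution to (18) is therefore at most $e^{10}\omega\int_0^\infty(1+t)^2e^{-t/2}dt$.

We have shown that $c_{10k}(M)\le\lambda+C/k$ with $C$ absolute. If $d\ge20\max(n,11)$, choose a prime $k\in[d/20,d/10]$ by Bertrand's postulate, and use $c_d(M)\le c_{10k}(M)$. For smaller $d$ we have $M+d\le221n$, and Proposition 1 and Lemma 2 give $c_d(M)\le\kappa\le\lambda+10/n$. ∎

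We can now collect the results.

**PROPOSITION 5.** *For every $M>0$, $c_d(M)$ is nonincreasing in $d$, with $c_1(M)=\kappa$ and limit $\lambda$. For every $M_0>0$ there are positive constants $b$ and $C$ such that, for all $M\ge M_0$ and $d\ge1$,*

(i) $b/(M+d)\le c_d(M)-\lambda\le C/(M+d)$;

(ii) $c_d(M)=c_1(M)$ *if* $d\le bM$;

(iii) $c_d(M)<c_1(M)$ *if* $d\ge CM$.

**PROOF.** Assertion (i) follows from Propositions 3 and 4, the bound $\kappa-\lambda\ge b/n$, and $\max(n,d)\le M+d$. Taking $M_0=M$ gives the limit.

If $d\le bM$, Proposition 3 gives $c_d(M)\ge\kappa$, while $c_d(M)\le c_1(M)=\kappa$. This proves (ii).

Since $n\le(1+1/M_0)M$, the upper bound in (i) is less than $\kappa-\lambda$ once $d/M$ exceeds a constant depending only on $M_0$. This proves (iii). ∎
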